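# Spectral thresholds for strong convergence of the modified subgradient extragradient method on skew-adjoint problems

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Wu proved that their modified subgradient extragradient method converges weakly. We study when the convergence is strong for a compact skew-adjoint operator and one linear inequality. Suppose that the eigenvalues are $\pm ij^{-a}$ and that the coefficients of the constraint are comparable to $j^{-(a+1)/2}$. If $0<a\le1$, the iterates converge strongly from every starting point. If $a>1$, they converge only weakly from every starting point outside a fixed meagre subspace. We also locate the threshold for geometrically decaying data and treat a range of other exponents; some cases remain open. The results hold for the extragradient and proximal point methods as well. An explicit case of failure is threefold periodic integration under a sign condition on the second moment.

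**MSC:** 47J20; 47J25; 47H05; 90C25

**Keywords:** variational inequalities; subgradient extragradient method; weak convergence; strong convergence; skew-adjoint operator; half-spaces

## 1 Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$, and let $f:H\to H$ be monotone and Lipschitz-continuous. The problem $\mathrm{VI}(C,f)$ asks for $x^*\in C$ with
$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
Korpelevich's extragradient method [1] projects onto $C$ twice per iteration. Censor *et al.* [2] replaced the second projection by one onto a half-space. For a level set of a smooth convex function, He and Wu [3] replaced the first projection too, using Fukushima's linearization [4]. They obtained weak convergence and an ergodic $O(1/n)$ rate.

Linear averaged iterations converge strongly [5], but nonlinear ones need not. Counterexamples were given by Genel and Lindenstrauss [6] for averaged mappings, by Güler [7] for the proximal point method, by Hundal [8] for alternating projections, and by Bùi and Combettes [9] for the Douglas–Rachford method. Recently, Bauschke and Tung [10, 11] showed that Cesàro means can fail as well. In these examples the data are built for the purpose. They show that a bad problem exists, but do not say what happens on a problem given in advance.

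In this paper we answer that question for a family of ordinary linear problems. We take
$$f=A,\qquad C=\{x\in H\mid\langle h,x\rangle\ge0\},\tag{1.2}$$
where $A$ is compact, injective and skew-adjoint, with simple eigenvalues $\pm i\omega_j$. We prescribe only the orders of magnitude of the gaps and of the coefficients $h_j$ of $h$:
$$\omega_{j+1}\asymp\omega_j,\qquad \omega_j-\omega_{j+1}\asymp\omega_j^{1+p},\qquad |h_j|^2\asymp\omega_j^{\alpha}(\omega_j-\omega_{j+1}),\tag{1.3}$$
with $p\ge0$ and $\alpha>-1$. We prove the following.

* If $p\ge1$ or $\alpha>1$, the method converges strongly from every starting point (Theorem 4.2).
* If
$$|\alpha|<\max\{1-2p,\ \min\{p,1-p\}\},\tag{1.4}$$
it converges only weakly from every starting point outside $\operatorname{ran}A+\mathbb Rh$ (Theorem 5.3).

Thus the threshold is exactly $p=1$ when $\alpha=0$, and exactly $\alpha=1$ when $p=0$. We do not decide the remaining parameters, which include the point $p=0$, $\alpha=1$.

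For instance, let $H$ consist of the functions in $L^2(-\pi,\pi)$ with mean zero. Let $Ax$ be the periodic solution $u\in H$ of $u'''=x$, and impose $\int\theta^2x(\theta)\,d\theta\ge0$. The only solution of (1.1) is $0$. Starting from $x_0(\theta)=\theta$, the iterates stay a positive distance away from it.

The idea behind the failure is as follows. The method needs about $\omega^{-2}$ steps to damp an oscillation of frequency $\omega$. The multiplier and the slack of the constraint are nonnegative, and this forces the oscillation to pass to lower frequencies before it is damped.

Section 2 collects two analytic tools. Section 3 describes the problems and the method. Sections 4 and 5 contain the two theorems. Section 6 gives examples and shows that the failure occurs under all the hypotheses of [3].

## 2 Preliminaries

We write $a\lesssim b$ if $a\le Kb$, and $a\asymp b$ if also $b\lesssim a$. The constant $K$ may depend on the problem and on the parameters of the method, but not on the starting point or on time. Vectors and operators are complexified when necessary. The Fourier and Laplace transforms are
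$$\widehat\varphi(\xi)=\int_{\mathbb R}e^{-i\xi t}\varphi(t)\,dt,\qquad \widetilde\varphi(\zeta)=\int_0^\infty e^{-\zeta t}\varphi(t)\,dt,\quad \zeta=r+i\xi,\ r>0.$$
By Plancherel's theorem, if $\varphi\in L^2$, then $\widetilde\varphi(r+i\,\cdot)$ is bounded in $L^2$ and converges in $L^2$ as $r\downarrow0$.

The next lemma follows from the Paley–Wiener theorem and Carleson's embedding theorem [12]. The latter applies because $dr\,d\xi/|\zeta|$ gives mass $O(l)$ to every square of side $l$.

**Lemma 2.1** *Let $\phi$ be holomorphic for $r>0$, with $\sup_{r>0}\int|\phi(r+i\xi)|^2d\xi<\infty$. Then $\phi(r+i\,\cdot)$ converges in $L^2$ as $r\downarrow0$, and $\iint|\phi(\zeta)|^2|\zeta|^{-1}\,dr\,d\xi<\infty$.*

We also use Wiener's majorant inequality; see [13, Chapter 7].

**Lemma 2.2** *If $\varphi\ge0$ is integrable and $0<\delta\le\Omega$, then*
$$\int_{|\xi|\le2\Omega}|\widehat\varphi|^2\le\frac{10\,\Omega}{\delta}\int_{|\xi|\le\delta}|\widehat\varphi|^2.$$

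*Proof* The Fourier transform $k$ of $(1-|\xi|/\delta)_+$ is nonnegative. Hence
$$\int(1-|\xi|/\delta)_+|\widehat\varphi(\xi_0+\xi)|^2d\xi=\iint\varphi(t)\varphi(t')k(t-t')e^{-i\xi_0(t-t')}dt\,dt'$$
is largest at $\xi_0=0$. The integral of $|\widehat\varphi|^2$ over any interval of length $\delta$ is therefore at most $2\int_{|\xi|\le\delta}|\widehat\varphi|^2$. At most $5\Omega/\delta$ such intervals cover $[-2\Omega,2\Omega]$. □

## 3 The problems and the method

From now on, $f$ and $C$ are given by (1.2), and the following conditions hold.

**Condition 3.1** $H$ is the real Hilbert space of square-summable complex sequences $(x[j])_{j\in\mathbb Z\setminus\{0\}}$ with $x[-j]=\overline{x[j]}$, and
$$(Ax)[j]=-i\omega_jx[j],\qquad \omega_{-j}=-\omega_j,\qquad \omega_1>\omega_2>\cdots\to0.$$

**Condition 3.2** The numbers $\omega_j$ and $h_j=h[j]$ satisfy (1.3) for $j\ge1$, with $p\ge0$ and $\alpha>-1$.

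The operator $A$ is injective and monotone. Since $|h_j|^2\asymp\int_{\omega_{j+1}}^{\omega_j}\omega^\alpha d\omega$, we have $h\in\operatorname{ran}A$ exactly when $\alpha>1$.

The method of [3], for a level set $\{c\le0\}$, is the following.

**Algorithm 3.3** Fix $x_0\in H$, $\sigma>0$, $\rho,\nu\in(0,1)$ and $M\ge0$.

Step 1: form $C_k=\{z\mid c(x_k)+\langle c'(x_k),z-x_k\rangle\le0\}$.

Step 2: compute $y_k=P_{C_k}(x_k-\beta_kf(x_k))$, where $\beta_k$ is the first of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which
$$\beta_k^2\|f(x_k)-f(y_k)\|^2+2M\beta_k\|x_k-y_k\|^2\le\nu^2\|x_k-y_k\|^2.\tag{3.1}$$

Step 3: compute $x_{k+1}=P_{T_k}(x_k-\beta_kf(y_k))$, where
$$T_k=\{z\mid\langle x_k-\beta_kf(x_k)-y_k,z-y_k\rangle\le0\}.$$

For (1.2) we take $c(x)=-\langle h,x\rangle$, so that $C_k=C$. Our proofs use only the following property, which is the hybrid proximal extragradient condition of Solodov and Svaiter [14] for a half-space; see also [15].

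**Definition 3.4** Fix $\nu\in(0,1)$ and $0<\beta_-\le\beta_+$. A sequence $\{x_k\}$ is a *trajectory* if there are $y_k\in C$, $\beta_k\in[\beta_-,\beta_+]$ and $\mu_k\ge0$ such that
$$x_{k+1}=x_k-\beta_kAy_k+\mu_kh,\qquad \|x_{k+1}-y_k\|^2+2\mu_k\langle h,y_k\rangle\le\nu^2\|x_k-y_k\|^2.\tag{3.2}$$

Tails and positive multiples of trajectories are trajectories with the same parameters.

**Lemma 3.5** *Algorithm 3.3, Korpelevich's method with a step in $(0,1/\|A\|)$, and the proximal point method with steps in $[\beta_-,\beta_+]$ generate trajectories. Every trajectory satisfies*
$$\|x_{k+1}\|^2\le\|x_k\|^2-(1-\nu^2)\|x_k-y_k\|^2.\tag{3.3}$$

*Proof* The test (3.1) holds once $\beta_k^2\|A\|^2+2M\beta_k\le\nu^2$, so the steps of Algorithm 3.3 are bounded below. In the first two methods,
$$y_k=x_k-\beta_kAx_k+\mu_k'h,\qquad\mu_k'\ge0,\quad\mu_k'\langle h,y_k\rangle=0.\tag{3.4}$$
In Algorithm 3.3, $T_k=C$ if $\mu_k'>0$, and $T_k=H$ otherwise. Both methods therefore satisfy the equation in (3.2), with $\mu_k\langle h,x_{k+1}\rangle=0$ and $\mu_k'\langle h,x_{k+1}\rangle\ge0$. It follows that
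$$\beta_k^2\|Ax_k-Ay_k\|^2=\|x_{k+1}-y_k-(\mu_k-\mu_k')h\|^2\ge\|x_{k+1}-y_k\|^2+2\mu_k\langle h,y_k\rangle,$$
which gives the inequality in (3.2). For the proximal point method, take $y_k=x_{k+1}$. Finally, (3.3) follows from
$$\|x_{k+1}\|^2-\|x_k\|^2=\|x_{k+1}-y_k\|^2-\|x_k-y_k\|^2+2\langle x_{k+1}-x_k,y_k\rangle$$
and $\langle Ay_k,y_k\rangle=0$. □

We pass to continuous time. Put $t_k=\sum_{l<k}\beta_l$, and let $x(t)$ be the piecewise affine function with $x(t_k)=x_k$. On $[t_k,t_{k+1})$ set
$$y(t)=y_k,\qquad\lambda(t)=\mu_k/\beta_k,\qquad v(t)=\langle h,y_k\rangle,\qquad g(t)=x(t)-y(t).$$
On this interval $\|g\|+\|\dot x\|\lesssim\|x_k-y_k\|$. Hence
$$\dot x=-Ay+\lambda h,\qquad\lambda\ge0,\quad v\ge0,\qquad\int_0^\infty(\|g\|^2+\|\dot x\|^2)\,dt\lesssim\|x_0\|^2.\tag{3.5}$$
Moreover, $\|x(t)\|\le\|x_k\|$ for $t\ge t_k$, the functions $y$ and $\lambda$ are bounded, and $\|x(t)\|\to\lim_k\|x_k\|$.

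We close the section with the consequences of Condition 3.2 that we need.

**Lemma 3.6** *There are $K_0\ge1$ and $0<s_0\le1/(2K_0)$ with the following property. Let $w>0$, $|\xi|^{1+p}\le w$ and $s=\max\{|\xi|,w\}\le s_0$. Put $I=\{j:|\xi-\omega_j|\le K_0w\}$. Then*
$$\sum_{j\in I}|h_j|^2\asymp ws^\alpha.\tag{3.6}$$
*If $|\alpha|<1$, then also*
$$\sum_{j\notin I}\frac{|h_j|^2}{(\xi-\omega_j)^2}\lesssim\frac{s^\alpha}{w},\qquad\Big|\sum_{j\notin I}\frac{|h_j|^2}{\xi-\omega_j}\Big|\lesssim s^\alpha\log\frac1w.\tag{3.7}$$
*For $\alpha=1$, the first bound in (3.7) holds with $\log(1/w)$ added on the right.*

*Proof* The measure $m=\sum_j|h_j|^2\delta_{\omega_j}$ is even, and $m([-r,r])\asymp r^{1+\alpha}$ for $r\le\omega_1$. We may assume $\xi\ge0$. For $r\ge w$,
$$m([\xi-r,\xi+r])\lesssim r\max\{\xi,r\}^\alpha.\tag{3.8}$$
Indeed, if $r\ge\xi/2$, the interval lies in $[-3r,3r]$. Otherwise it contains $O(r/\xi^{1+p})$ atoms, each of mass $O(\xi^{\alpha+1+p})$. This gives the upper bound in (3.6).

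For the lower bound, put $r=K_0w$ and require $s_0\le\omega_1/(2K_0)$. If $r\ge2\xi$, then $[\xi-r,\xi+r]\supset[-r/2,r/2]$ and $s\asymp w$, which suffices. If $r<2\xi$, consider the cells $[\omega_{j+1},\omega_j]$ that meet $[\xi,\xi+r/2]$. They cover this interval, and their lengths are $O(\xi^{1+p})$, hence at most $r/2$ if $K_0$ is large. Their right endpoints thus lie in $[\xi,\xi+r]$ and have total mass $\gtrsim r\xi^\alpha\asymp ws^\alpha$.

To prove the first bound in (3.7), and its version for $\alpha=1$, sum (3.8) over the dyadic shells $|\xi-\omega|\asymp2^nw$ that meet the support of $m$.

For the second bound, the range $|\omega|\le(K_0+2)s$ meets $O(\log(1/w))$ shells, each contributing $O(s^\alpha)$. On the remaining range we pair $\omega$ with $-\omega$. This replaces the integrand by $\xi/(\xi^2-\omega^2)$, whose integral there is $O(s\cdot s^{\alpha-1})$. □

## 4 Strong convergence theorem

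We first express the limit of the norms through the multiplier.

**Lemma 4.1** *Let $B$ be a bounded injective skew-adjoint operator on a Hilbert space. Suppose that $x$ is locally absolutely continuous and*
$$\dot x=-B(x-g)+\psi+\lambda h,$$
*where $\dot x,g\in L^2$, $\psi\in L^1$, $\lambda$ is a bounded scalar function, and $\|x(t)\|\to N<\infty$. Then*
$$\pi N^2=\lim_{r\downarrow0}\ r\int_{|\xi|\le\sqrt r}|\widetilde\lambda(\zeta)|^2\,\|(\zeta+B)^{-1}h\|^2\,d\xi.$$
*In particular, $N=0$ if $\lambda=0$.*

*Proof* Plancherel's theorem gives $r\int\|\widetilde x\|^2d\xi\to\pi N^2$. On $|\xi|>\sqrt r$ use $\widetilde x=(x(0)+\widetilde{\dot x})/\zeta$. The term with $x(0)$ contributes $O(\sqrt r)$. The other term contributes $o(1)$, because $\widetilde{\dot x}$ converges in $L^2$, while $r/\xi^2$ is at most $1$ and tends pointwise to zero.

On $|\xi|\le\sqrt r\le1$ use
$$\widetilde x=(\zeta+B)^{-1}\big(x(0)+\widetilde\psi+B\widetilde g+\widetilde\lambda h\big).$$
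By the spectral theorem, for every vector $z$ the quantity $r\int_{|\xi|\le\sqrt r}\|(\zeta+B)^{-1}z\|^2d\xi$ is at most $\pi\|z\|^2$. It tends to zero because $B$ is injective. This disposes of $x(0)$ and, by Minkowski's inequality and dominated convergence, of $\widetilde\psi$. Finally, $\|(\zeta+B)^{-1}B\|\le1+|\zeta|/r\le3/\sqrt r$. The term with $g$ therefore contributes at most $9\int_{|\xi|\le\sqrt r}\|\widetilde g\|^2d\xi\to0$. □

**Theorem 4.2** *Assume Conditions 3.1 and 3.2, with $p\ge1$ or $\alpha>1$. Then every trajectory converges strongly to a solution of $\mathrm{VI}(C,A)$.*

*Proof* We may assume $\|x_0\|=1$.

Case 1: $\alpha>1$. Write $h=Au$. Then $\langle h,u\rangle=0$ and $\frac d{dt}\langle x,u\rangle=v\ge0$. Hence $\langle x,u\rangle$ converges, $v\in L^1$, and $\langle x,h\rangle\to0$.

Let $P$ be the projection onto $H'=\{h,u\}^\perp$, and let $B=PA|_{H'}$. If $Bz=0$, then $Az\in\operatorname{span}\{h,u\}$ and $\langle Az,u\rangle=-\langle z,h\rangle=0$. Thus $Az\in\mathbb Rh$, so $z\in\mathbb Ru\cap H'=\{0\}$. Hence $B$ is injective. Moreover,
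$$P\dot x=-BPy-v\,PAh/\|h\|^2,$$
and $\|Px\|$ converges. Lemma 4.1 gives $Px\to0$, so $x_k$ converges strongly to some $x^*\perp h$. By (3.2), $Ax^*$ is a nonnegative multiple of $h$. Therefore $x^*$ is a solution.

Case 2: $p\ge1$ and $\alpha\le1$. We claim that
$$\phi(\zeta)=\Big(\frac{\zeta}{1+\zeta}\Big)^{\alpha/2}\widetilde\lambda(\zeta)$$
satisfies the hypothesis of Lemma 2.1. Where $|\zeta|\ge s_0$, equation (3.5) and $\widetilde x=(x_0+\widetilde{\dot x})/\zeta$ give $|\phi|\lesssim\|\widetilde{\dot x}\|+\|\widetilde g\|+|\zeta|^{-1}$. This part of the integral is bounded uniformly in $r$.

Where $|\zeta|<s_0$, apply Lemma 3.6 with $w=\max\{r,\xi^2\}$. This is allowed because $p\ge1$, and it gives $s\asymp|\zeta|$. By (3.5),
$$h_j\widetilde\lambda=(\zeta-i\omega_j)\widetilde x[j]+i\omega_j\widetilde g[j]-x_0[j].$$
For $j\in I$ we have $|\zeta-i\omega_j|\lesssim w$ and $\omega_j^2\lesssim w$. Summing squares over $I$ and using (3.6), we get
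$$|\phi|^2\lesssim w\|\widetilde x\|^2+\|\widetilde g\|^2+w^{-1}\sum_{j\in I}|x_0[j]|^2.$$
The first two terms have bounded integrals over $|\xi|<s_0$, since $r\int\|\widetilde x\|^2d\xi\le\pi$ and $|\xi|\,\|\widetilde x\|\le1+\|\widetilde{\dot x}\|$.

For the last term, fix $j$ and integrate $1/w$ over the $\xi$ for which $j\in I$. The part where $w=r$ contributes at most $2K_0$. Where $w=\xi^2$, we have $|\xi-\omega_j|\le K_0\xi^2\le|\xi|/2$. So $w\asymp\omega_j^2$ on a set of length $O(\omega_j^2)$, and this part contributes $O(1)$. Summing over $j$ proves the claim.

For small $r$ and $|\xi|\le\sqrt r$, we have $w=r$. If $\alpha<1$, then (3.6) and (3.7) give
$$r\|(\zeta+A)^{-1}h\|^2=\sum_j\frac{r|h_j|^2}{r^2+(\xi-\omega_j)^2}\lesssim|\zeta|^\alpha.$$
By Lemmas 4.1 and 2.1,
$$\lim_k\|x_k\|^2\lesssim\lim_{r\downarrow0}\int_{|\xi|\le\sqrt r}|\phi|^2d\xi=0.$$
If $\alpha=1$, there is an additional term $r\log(1/r)\int|\phi|^2|\zeta|^{-1}d\xi$. Its lower limit is zero, because the last integral is an integrable function of $r$ by Lemma 2.1. In either case $x_k\to0$, which is a solution. □

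## 5 Failure of strong convergence

Throughout this section we assume (1.4). In particular, $p<1$ and $|\alpha|<1$. The first lemma compares, at one frequency, the state with the multiplier and the slack. Its second part is an observability estimate of Hautus type; compare [16].

**Lemma 5.1** *Let $\xi,w,s$ be as in Lemma 3.6. Suppose that complex vectors $Y,R$ and a number $U\in\mathbb C$ satisfy $(i\xi+A)Y=Uh+R$. Put $V=\sum_j\overline{h_j}\,Y[j]$ and $E=s^\alpha|U|^2+s^{-\alpha}|V|^2$. Then*
$$E\lesssim\log^2(1/w)\,\big(w\|Y\|^2+\|R\|^2/w\big).\tag{5.1}$$
*If $w=|\xi|^{1+p}$, then also*
$$w\|Y\|^2\lesssim\log^2(1/w)\,E+\|R\|^2/w.\tag{5.2}$$

*Proof* In coordinates,
$$i(\xi-\omega_j)Y[j]=Uh_j+R[j].\tag{5.3}$$
Summing squares over $I$ gives $ws^\alpha|U|^2\lesssim w^2\|Y\|^2+\|R\|^2$. Solving (5.3) for $j\notin I$ and using (3.7) gives
$$\Big|V-\sum_{j\in I}\overline{h_j}\,Y[j]\Big|\lesssim s^\alpha\log(1/w)|U|+(s^\alpha/w)^{1/2}\|R\|.\tag{5.4}$$
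The sum over $I$ is $O((ws^\alpha)^{1/2}\|Y\|)$ by (3.6). This proves (5.1).

Now let $w=|\xi|^{1+p}$, and let $\omega_{j_0}$ be nearest to $\xi$. Then $j_0\in I$. By (1.3), $|h_{j_0}|^2\asymp ws^\alpha$, and $|\xi-\omega_j|\gtrsim w$ for $j\ne j_0$. In view of (3.6), the bounds (3.7) and (5.4) remain valid with $I$ replaced by $\{j_0\}$. Then (5.4) bounds $w|Y[j_0]|^2$ by the right side of (5.2). For the other coordinates, (5.3) and (3.7) give
$$w\sum_{j\ne j_0}|Y[j]|^2\lesssim s^\alpha|U|^2+\|R\|^2/w.\qquad\square$$

The next lemma is the key step. By time $T$, the trajectory comes close to its own average over a window that is longer than $\sqrt T$ by a power of $T$.

**Lemma 5.2** *There is $\varepsilon\in(0,1/8)$ such that the following holds for all sufficiently large $T$, uniformly over trajectories with $\|x_0\|=1$. Put $W=T^{1/2+\varepsilon}$ and $\bar x(t)=W^{-1}\int_t^{t+W}x$. Then there is $t_*\in(0,T)$, different from every $t_k$, with*
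$$\|x(t_*)-\bar x(t_*)\|+\|\dot x(t_*)\|\lesssim T^{-\varepsilon}.$$

*Proof* Put $\gamma=|\alpha|$. We write $\lessapprox$ for $\lesssim$ up to a fixed power of $\log T$.

*Localization.* Consider an interval $J\subset[0,T]$ of length $\tau\ge\sqrt T$ such that
$$\int_J(\|g\|^2+\|\dot x\|^2)\,dt\lesssim\tau/T.\tag{5.5}$$
By (3.5), $J=[0,T]$ is one such interval. Let $\chi$ be the continuous function that vanishes outside $J$, equals $1$ on its middle half, and is affine on its two outer quarters. Set
$$X=\chi x,\quad Y=\chi y,\quad G=\chi g,\quad F=\dot\chi x,\quad U=\chi\lambda,\quad V=\chi v.$$
Then $U,V\ge0$, and
$$\|X\|_{L^2}^2+\|Y\|_{L^2}^2\lesssim\tau,\qquad\|F\|_{L^2}^2\lesssim1/\tau,\qquad\|G\|_{L^2}^2+\|\dot X\|_{L^2}^2\lesssim\tau/T.\tag{5.6}$$
Equation (3.5) becomes
$$(i\xi+A)\widehat Y=\widehat Uh+R,\qquad R=\widehat F-i\xi\widehat G,\qquad\widehat V=\sum_j\overline{h_j}\,\widehat Y[j].$$
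For $1/T\le\Omega\le s_0/2$ define
$$\mathcal B(\Omega)=\frac1\tau\int_{\Omega\le|\xi|\le2\Omega}\|\widehat X\|^2,\qquad\mathcal P(\Omega)=\int_{|\xi|\le2\Omega}\big(\Omega^\alpha|\widehat U|^2+\Omega^{-\alpha}|\widehat V|^2\big).$$
Integrating (5.2) and using $X=Y+G$ and (5.6), we obtain
$$\mathcal B(\Omega)\lessapprox\frac{\mathcal P(\Omega)}{\tau\Omega^{1+p}}+\frac1{\tau^2\Omega^{2+2p}}+\frac1{T\Omega^{2p}}.\tag{5.7}$$

*Low frequencies.* Take $J=[0,T]$, and apply (5.1) with $w=\max\{|\xi|^{1+p},1/T\}$, so that $s=\max\{|\xi|,1/T\}$. Since $wT\ge1$ and $\xi^2\le w$,
$$s^\alpha|\widehat U|^2+s^{-\alpha}|\widehat V|^2\lessapprox w\big(\|\widehat Y\|^2+T^2\|\widehat F\|^2+T\|\widehat G\|^2\big).$$
The bracket has integral $O(T)$ by (5.6). Let $1/T\le\delta\le\Omega$. For $|\xi|\le\delta$ we have $(\Omega/s)^{\pm\alpha}\le(\Omega/s)^\gamma$ and $s^{-\gamma}w\le T^{\gamma-1}+\delta^{1+p-\gamma}$. Hence
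$$\int_{|\xi|\le\delta}\big(\Omega^\alpha|\widehat U|^2+\Omega^{-\alpha}|\widehat V|^2\big)\lessapprox\Omega^\gamma\big(T^\gamma+T\delta^{1+p-\gamma}\big).\tag{5.8}$$
We now use the signs of $U$ and $V$ to carry this bound up to frequencies near $T^{-1/2}$. By (1.4), one of two cases occurs.

Case 1: $\gamma<\min\{p,1-p\}$. Keep $J=[0,T]$, and put $\kappa=(1-p-\gamma)/4$ and $\delta=T^{-1/2-\kappa}$. For $\Omega\ge\delta$, Lemma 2.2, (5.8) and (5.7) give
$$\mathcal B(\Omega)\lessapprox\frac{\Omega^{\gamma-p}T^{\gamma-1}}{\delta}+\Big(\frac\delta\Omega\Big)^{p-\gamma}+\frac1{T^2\Omega^{2+2p}}+\frac1{T\Omega^{2p}}.$$
At $\Omega=T^{-1/2}$, these terms are $T^{-\kappa}$, $T^{-\kappa(p-\gamma)}$, $T^{p-1}$ and $T^{p-1}$.

Case 2: $\gamma<1-2p$. A nonnegative function $\varphi$ supported in $[0,T]$ satisfies $|\widehat\varphi(\xi)|\ge\frac12\int\varphi$ for $|\xi|\le1/T$. So (5.8) with $\delta=\Omega=1/T$ gives
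$$\int_{T/4}^{3T/4}\lambda\lessapprox T^{(1+\alpha)/2},\qquad\int_{T/4}^{3T/4}v\lessapprox T^{(1-\alpha)/2}.$$
Put $\kappa=(1-2p-\gamma)/4$ and $\tau=T^{(1+p)/2+\kappa}\le T^{3/4}$. The interval $[T/4,3T/4]$ contains at least $T/(4\tau)$ disjoint intervals of length $\tau$. By Markov's inequality, one of them, which we now call $J$, satisfies (5.5) together with
$$\int_J\lambda\lessapprox\tau T^{(\alpha-1)/2},\qquad\int_Jv\lessapprox\tau T^{(-\alpha-1)/2}.$$
For this $J$, the bounds $|\widehat U|\le\int_J\lambda$ and $|\widehat V|\le\int_Jv$ give $\mathcal P(\Omega)\lessapprox\Omega\tau^2T^{-1}(\Omega T)^\gamma$. By (5.7),
$$\mathcal B(\Omega)\lessapprox\tau\Omega^{\gamma-p}T^{\gamma-1}+\frac1{\tau^2\Omega^{2+2p}}+\frac1{T\Omega^{2p}}.$$
At $\Omega=T^{-1/2}$, these terms are $T^{-\kappa}$, $T^{-2\kappa}$ and $T^{p-1}$.

*Choice of $t_*$.* In both cases, each term is a product of fixed powers of $\Omega$ and $T$, and is a negative power of $T$ at $\Omega=T^{-1/2}$. So there is $\varepsilon\in(0,\kappa/2)$ such that
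$$\mathcal B(\Omega)\lesssim T^{-3\varepsilon}\quad\text{for }T^{-1/2-2\varepsilon}\le\Omega\le T^{-1/2+\varepsilon}.$$
We sum over dyadic $\Omega$ in this range, and use the bound on $\dot X$ in (5.6) for the higher frequencies. This gives
$$\int_{|\xi|\ge T^{-1/2-2\varepsilon}}\|\widehat X\|^2\lesssim\tau T^{-2\varepsilon}.$$
The Fourier multiplier of $X\mapsto X-\bar X$ has modulus at most $\min\{2,W|\xi|\}$, which is at most $T^{-\varepsilon}$ on the remaining frequencies. Hence $\|X-\bar X\|_{L^2}^2\lesssim\tau T^{-2\varepsilon}$.

For large $T$ we have $W\le\tau/4$, so $X=x$ and $\bar X=\bar x$ on the second quarter of $J$. By (5.5), the mean of $\|x-\bar x\|^2+\|\dot x\|^2$ over that quarter is $O(T^{-2\varepsilon})$. The quarter therefore contains a suitable $t_*$. □

**Theorem 5.3** *Assume Conditions 3.1 and 3.2, and (1.4). Then $0$ is the only solution of $\mathrm{VI}(C,A)$, and every trajectory converges weakly to it. There are $K,\varepsilon>0$, independent of the starting point, such that*
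$$\|x_n\|^2-\lim_{k\to\infty}\|x_k\|^2\le Kn^{-\varepsilon}\|x_0\|^2,\quad\forall n\ge1.\tag{5.9}$$
*If a trajectory converges strongly, then it converges geometrically and $x_0\in\operatorname{ran}A+\mathbb Rh$. Consequently,*
$$\inf_k\|x_k\|>0\quad\text{for every }x_0\notin\operatorname{ran}A+\mathbb Rh.$$

*Proof* A solution $z$ satisfies $Az\in\mathbb Rh$. By (3.2) and (3.3), so does every weak cluster point of a trajectory. Since $h\notin\operatorname{ran}A$ and $A$ is injective, $z=0$. This proves the first assertion.

For (5.9), assume $\|x_0\|=1$. Let $n$ be large, put $T=t_n\asymp n$, and take $W,t_*$ from Lemma 5.2. A bar denotes the average over $[t,t+W]$. We estimate the correlation of the trajectory with its shifts, a device familiar from nonlinear ergodic theory [5].

Since $\dot{\bar x}=-A\bar y+\bar\lambda h$ and $A$ is skew-adjoint,
$$\langle\dot x,\bar y\rangle+\langle y,\dot{\bar x}\rangle=\lambda\bar v+\bar\lambda v\ge0.$$
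Using $x=y+g$ and $\bar y=\bar x-\bar g$, we deduce that almost everywhere
$$\frac d{dt}\langle x,\bar y\rangle\ge\langle g,\dot{\bar x}\rangle-\langle x,\dot{\bar g}\rangle\ge-\frac{3\|g(t)\|+\|g(t+W)\|}{W}.$$
By (3.5) and the Cauchy–Schwarz inequality, the integral of the last fraction over $[t_*,t_{3n}]$ is $O(\sqrt T/W)=O(T^{-\varepsilon})$. Also $\|\bar g(t)\|\lesssim W^{-1/2}\le T^{-\varepsilon}$ for every $t$. Therefore
$$\begin{aligned}\|x_{3n}\|^2&\ge\langle x(t_{3n}),\bar x(t_{3n})\rangle\ge\langle x(t_*),\bar x(t_*)\rangle-O(T^{-\varepsilon})\\&\ge\|x(t_*)\|^2-O(T^{-\varepsilon}).\end{aligned}$$
If $t_*\in(t_k,t_{k+1})$, then $k<n$, and so
$$\|x_n\|\le\|x_k\|\le\|x(t_*)\|+\beta_+\|\dot x(t_*)\|.$$
We conclude that
$$\|x_n\|^2-\|x_{3n}\|^2\lesssim n^{-\varepsilon}.$$
For bounded $n$ this inequality is trivial. Summing it over $n,3n,9n,\dots$ gives (5.9).

Suppose now that $x_k\to0$, and fix $n$ with $Kn^{-\varepsilon}\le1/4$. Applying (5.9) to each tail gives $\|x_{k+n}\|\le\|x_k\|/2$ for all $k$, so the convergence is geometric. By (3.2) and (3.3), $\|y_k\|+\mu_k\lesssim\|x_k\|$. We may therefore sum the equation in (3.2), and obtain
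$$x_0=A\sum_k\beta_ky_k-\Big(\sum_k\mu_k\Big)h.\tag{5.10}$$
Thus $x_0\in\operatorname{ran}A+\mathbb Rh$. □

The exceptional subspace is a countable union of compact sets, and hence meagre. Some nonzero exceptions do exist: the proximal point method sends $-h$ to $0$ in one step. However, smooth starting points do not help.

**Corollary 5.4** *Under the hypotheses of Theorem 5.3, suppose that Algorithm 3.3 or Korpelevich's method runs with a constant step $\beta$, as in Lemma 3.5. Then strong convergence also fails for every nonzero $x_0\in\operatorname{ran}A^2$.*

*Proof* Suppose that $x_k\to0$. Since $h\notin\operatorname{ran}A$, (5.10) gives $\mu_k=0$ for all $k$, and then $\sum_ky_k\in\operatorname{ran}A$. Also $x_k=\beta A\sum_{l\ge k}y_l$, so geometric convergence gives $\sum_kx_k\in\operatorname{ran}A$. Summing (3.4) now shows that $\mu_k'=0$ for all $k$. Hence
$$x_k[j]=\vartheta_j^k\,x_0[j],\qquad\vartheta_j=1+i\beta\omega_j-\beta^2\omega_j^2.$$
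As $\vartheta_j\to1$, geometric convergence leaves only finitely many nonzero $x_0[j]$. The function
$$\sum_k\langle h,y_k\rangle z^k=\sum_j\frac{\overline{h_j}(1+i\beta\omega_j)x_0[j]}{1-\vartheta_jz}$$
is thus rational, with nonnegative Taylor coefficients and no real pole. By Pringsheim's theorem, a finite radius of convergence would itself be a singular point. So the function has no poles. The $\vartheta_j$ are distinct and nonzero, and $h_j\ne0$, so $x_0=0$. □

## 6 Results and discussion

The theorem of He and Wu assumes a solvable problem, a monotone Lipschitz-continuous $f$, a convex $c$ with $M_1$-Lipschitz gradient, and $\|f\|\le M_2\|c'\|$ on the boundary of $\{c\le0\}$. It uses $M=M_1M_2$. The last hypothesis fails on the unbounded boundary in (1.2), but a truncation restores it without changing the iterates.

**Corollary 6.1** *Under the hypotheses of Theorem 5.3, let $B_R$ be the closed ball of radius $R>0$ about $0$, and put*
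$$c(x)=\tfrac12\operatorname{dist}(x,B_R)^2-\langle h,x\rangle.$$
*Then $\{c\le0\}$ is bounded, has a Slater point, and satisfies all the hypotheses of [3] with $f=A$. For all $\sigma,\rho,\nu$ and all $x_0\in B_R\setminus(\operatorname{ran}A+\mathbb Rh)$, Algorithm 3.3 converges weakly but not strongly.*

*Proof* The function $c$ is convex and coercive, and $c'(x)=x-P_{B_R}x-h$ is $1$-Lipschitz. The point $0$ is a solution. A small positive multiple $z$ of $h$ has $c(z)<0$. On the boundary, convexity gives $\|c'(x)\|\,\|x-z\|\ge-c(z)$. Thus $\|c'\|$ is bounded away from zero there, while $f$ is bounded, so $M_2$ exists.

If $x_k\in B_R$, then $C_k$ is the half-space in (1.2), and (3.3) gives $x_{k+1}\in B_R$. By induction the iterates form a trajectory, and Theorem 5.3 applies. □

**Example 6.2** (Power decay) Let $\omega_j=j^{-a}$ and $|h_j|\asymp j^{-b}$, with $a>0$ and $b>1/2$. Then $p=1/a$ and $\alpha=(2b-a-1)/a$. Convergence is always strong if $a\le1$ or $b>a+1/2$. Theorem 5.3 applies if
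$$|2b-a-1|<\max\{a-2,\ \min\{1,a-1\}\}.$$
This includes $1<b<a\le2$ and $3/2<b<a-1/2$. For $b=(a+1)/2$, convergence is strong from every starting point if and only if $a\le1$.

**Example 6.3** (Geometric decay) Let $\omega_j=q^j$ and $|h_j|\asymp\eta^j$, with $q,\eta\in(0,1)$. Then $p=0$ and $\eta^2=q^{1+\alpha}$. Convergence is always strong if $\eta<q$, and Theorem 5.3 applies if $\eta>q$.

**Example 6.4** (Periodic integration) For the problem in the introduction, use the basis $e^{-ij\theta}/\sqrt{2\pi}$, $j\ne0$. Then $\omega_j=j^{-3}$, and $h=\theta^2-\pi^2/3$ has $|h_j|\asymp j^{-2}$. Thus $p=1/3$ and $\alpha=0$. Every element of $\operatorname{ran}A+\mathbb Rh$ has coefficients $O(j^{-2})$, so Theorem 5.3 covers $x_0=\theta$. For a constant step, Corollary 5.4 covers every nonzero smooth periodic $x_0\in H$.

In contrast, single integration with the constraint $\int\theta x(\theta)\,d\theta\ge0$ has $p=1$ and $\alpha=0$. There the convergence is always strong.

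Our theorems leave open the cases with $0\le p<1$ and $-1<\alpha\le1$ in which (1.4) fails. We do not claim that (1.4) is optimal away from the two thresholds stated in the introduction.

## 7 Conclusion

The weak convergence theorem of He and Wu cannot be strengthened to strong convergence, even for linear problems with power or geometric spectral data. Under (1.3) and (1.4), the failure occurs from every starting point outside a meagre subspace. It persists when the phases of the coefficients of the constraint are changed, or their sizes are changed by bounded factors. Strong convergence returns when $p\ge1$ or $\alpha>1$, and neither of these bounds can be lowered.
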